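\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bI}{\mathbf I}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bbf}{\mathbf f}
\newcommand{\hf}{\hat{\mathbf f}}
\newcommand{\tf}{\tilde{\mathbf f}}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bom}{\boldsymbol\omega}
\newcommand{\W}{\mathcal W_{\mathrm C}}
\newcommand{\op}{\mathrm{op}}
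\newcommand{\df}{\mathrm{df}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pen}{\operatorname{pen}}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\step}[1]{\par\medskip\noindent\textsc{\underline{#1}}\ }

\title{Local minimax rates for convex aggregation\\ of penalized least squares estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a large collection of $M$ affine estimators, the optimal rate of convex aggregation is $\sqrt{(\log M)/n}$, and Peng [arXiv:2609.07166] showed that Mallows' weights attain it. This rate ignores how accurate the best convex combination is. We determine the optimal rate as a function of the oracle risk, for candidates that may be nonlinear. Each candidate is a least squares estimator with a convex penalty minimized at zero, such as a subset regression, a kernel ridge estimator or a Lasso. No sample splitting is used.

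Suppose that the errors are Gaussian with known variance $\sigma^2$, the mean is bounded in empirical norm, $n\le M\le e^{cn}$, and the oracle risk is at most $\rho\sigma^2$ with $2/n\le\rho\le1$. With $\varepsilon=(\log M)/n$, the minimax excess risk is of order
\[
\sigma^2\big\{\varepsilon+(\rho\varepsilon)^{1/2}+\min(\varepsilon^{2/3},\rho^{1/4}\varepsilon^{1/2})\big\}.
\]
The best rate for procedures that return a convex combination of the candidates is $\sigma^2(\varepsilon+\rho^{1/4}\varepsilon^{1/2})$. All of them, including Mallows averaging, are therefore suboptimal when $\varepsilon^{2/3}\ll\rho\ll1$. In that range the optimal rate is attained by one quadratic program, which slightly stretches the convex hull. For symmetric linear smoothers with spectrum in $[0,1]$, we obtain the rates for every $M$ between a constant and $e^{cn}$, and the upper bounds hold under sub-Gaussian errors.
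\end{abstract}

\section{Introduction}

A statistician who has fitted many regression procedures to one dataset will often average them. Convex aggregation asks how closely a data-driven rule can approach the best such average. The usual answer is a worst case over all regression means, including those that every average estimates badly. This paper studies how the answer changes when the best average is a good estimator.

\subsection{Motivation}

For deterministic candidates, the minimax rate of convex aggregation is $M/n$ if $M\le\sqrt n$ and $\{\log(eM/\sqrt n)/n\}^{1/2}$ otherwise \citep{Nemirovski2000,Tsybakov2003}. Candidates computed from the aggregation sample were first treated in the model-selection regime \citep{Leung2006,Dalalyan2012,Bellec2018}. Recently, \citet{Peng2026} proved that the classical convex rate remains optimal for bounded affine estimators, and that minimizing Mallows' $C_p$ over the simplex attains it.

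Two issues remain. First, for large $M$ the remainder is at least $n^{-1/2}$, which often exceeds the oracle risk itself. For general affine candidates this is unavoidable, because the hard instances of \citet{Peng2026} have oracle risk $O(1/n)$. Those instances use nonsymmetric matrices of norm greater than one, which define inadmissible estimators \citep{Cohen1966}. They do not determine what is possible for least squares or ridge candidates. Second, the theory covers only affine candidates, a limitation discussed in Section~5 of that paper. It excludes the Lasso, total variation denoising, nuclear norm regularization and shape-constrained regression.

We address both issues through one property. A least squares fit with a convex penalty minimized at zero lies in the ball whose diameter joins $\mathbf 0$ to the response $\bY$. The true mean lies close to the boundary of this ball. An average of widely dispersed fits lies deep inside the ball, so it has a systematic error in a known direction. This limits the dispersion of an accurate average. It also allows a correction that leaves the convex hull.

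\subsection{Contributions}

The mean is bounded in empirical norm throughout. In the first three items, the errors are Gaussian with known variance, $n\le M\le e^{cn}$, and the candidates are convex-penalized least squares estimators with penalties minimized at zero. We write $\varepsilon=(\log M)/n$ and let $\rho\sigma^2$ bound the oracle risk.

\begin{enumerate}
\item We find the minimax excess risk for every $\rho\in[2/n,1]$, with no logarithmic gap. It has elbows at $\rho=\varepsilon^{2/3}$ and $\rho=\varepsilon^{1/3}$, and is of order $\sigma^2\varepsilon^{2/3}$ between them. The lower bounds use only orthogonal projections, so nonlinearity does not affect the rate.

\item We also find the exact rates of the best simplex-weighted procedure and of Mallows averaging. For $\varepsilon^{2/3}\ll\rho\ll1$, no way of choosing weights in the simplex is rate optimal. This contrasts with the global theory, where minimizing an empirical criterion over the simplex is optimal.

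\item We construct an optimal procedure. For $\rho\ge\varepsilon^{2/3}$, it suffices to minimize $C_p$ after stretching the convex hull away from $2\bY/3$ by an amount that depends only on $n$ and $M$. A safeguarded version solves $O(\log n)$ convex quadratic programs and is optimal for all $\rho\in[2/n,1]$ at once.

\item For symmetric linear smoothers with spectrum in $[0,1]$, we obtain all three rates for $M_0\le M\le e^{cn}$, where $M_0$ is a constant. The upper bounds need only sub-Gaussian errors. The rate of \citet{Peng2026} is recovered at $\rho=1$.
\end{enumerate}

\subsection{Other related work}

Mallows averaging was developed by \citet{Hansen2007}; see also \citet{Wan2010}. Remainders that shrink with the oracle risk were obtained for nested projections by \citet{PengLiYang2023}. For general projections, \citet{Peng2025} proved a non-exact oracle inequality with a term of order $M^2/n$ under four moments. \citet{CuiYang2026} study how much the averaging oracle improves on the selection oracle for non-nested models. \citet{Mourtada2023} localize the complexity term in model-selection aggregation, which is a different notion of locality from ours.

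For nonlinear candidates, \citet{BellecZhang2021} analyze selection by Stein's unbiased risk estimate, and \citet{Barnhard2026} gives an oracle inequality for averages of shrinkage rules weighted by that estimate. The sum-to-one constraint has been relaxed for other purposes by \citet{AndoLi2014} and \citet{Chen2023}.

Our proofs borrow several tools. Maurey sampling is used as in \citet{Lecue2013}, \citet{Bellec2019} and \citet{Peng2026}. The rank-one lower bound adapts the pilot coordinate of \citet{Peng2026} to projections. The safeguard is a variant of the $Q$-aggregation penalty \citep{Dai2012}, whose spherical level sets were noted by \citet{Bellec2018}. Concentration for nonlinear candidates comes from the Gaussian change of variables formula \citep{Ramer1974}.

\subsection{Organization}

Section~\ref{sec:setup} defines the local minimax problem. Section~\ref{sec:convex} states the lower and upper bounds, and Section~\ref{sec:rates} combines them. Section~\ref{sec:disc} discusses the assumptions. The proofs are in the Appendix.

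\section{Problem setup}\label{sec:setup}

\subsection{Setup and notation}

Let $n,M\ge2$. The data are
\begin{equation}
\bY=\bbf+\bxi\in\R^n,\qquad \bbf\in\mathcal F_n(F)\triangleq\{\bbf:\|\bbf\|^2\le nF^2\},
\end{equation}
where $F>0$ is fixed and the $\xi_i$ are i.i.d.\ with mean zero and variance $\sigma^2$. The variance is known unless stated otherwise. The risk of an estimator is $R_n(\tf,\bbf)\triangleq n^{-1}\E\|\tf-\bbf\|^2$.

A collection $\mathcal M$ consists of $M$ candidates $\hf_j=\mu_j(\bY)$, where
\begin{equation}\label{eq:prox}
\mu_j(\by)\triangleq\argmin_{\bg\in\R^n}\big\{\tfrac12\|\by-\bg\|^2+\pen_j(\bg)\big\}.
\end{equation}
Each $\pen_j:\R^n\to[0,\infty]$ is deterministic, convex and lower semicontinuous, with $\pen_j(\mathbf0)=0$. This includes projections onto closed convex sets containing $\mathbf0$, and Lasso fits with arbitrary designs and fixed tuning parameters. The penalties need not be related to one another. Let $\mathbb M^{\rm pen}$ be the family of all such collections.

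Let $\mathbb M^{\rm lin}\subset\mathbb M^{\rm pen}$ consist of the collections with $\hf_j=\bA_j\bY$, where each $\bA_j$ is symmetric with spectrum in $[0,1]$. It includes ridge, kernel ridge and smoothing spline estimators. Let $\mathbb M^{\rm proj}\subset\mathbb M^{\rm lin}$ consist of the collections of orthogonal projections. The upper bounds hold in either of two settings:
\begin{description}
\item[(P)] $\mathcal M\in\mathbb M^{\rm pen}$ and the errors are Gaussian.
\item[(L)] $\mathcal M\in\mathbb M^{\rm lin}$ and $\|\xi_i\|_{\psi_2}\le\kappa\sigma$.
\end{description}

Each $\mu_j$ is $1$-Lipschitz and is the gradient of a convex function \citep{Moreau1965}. Hence its Jacobian exists almost everywhere and is symmetric with spectrum in $[0,1]$. Let $\df_j$ be the trace of this Jacobian at $\bY$. Since $\bY-\hf_j$ is a subgradient of $\pen_j$ at $\hf_j$,
\begin{equation}\label{eq:ball}
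\langle\hf_j,\bY-\hf_j\rangle\ge0,\qquad\text{that is,}\qquad\|\hf_j-\bY/2\|\le\|\bY\|/2 .
\end{equation}

For $\bw$ in the simplex $\W$, put $\hf_\bw\triangleq\sum_jw_j\hf_j$ and $\df_\bw\triangleq\sum_jw_j\df_j$. The Mallows aggregate $\hf^{\rm Cp}$ is $\hf_\bw$ at a minimizer over $\W$ of $\|\hf_\bw-\bY\|^2+2\sigma^2\df_\bw$. For nonlinear candidates, this criterion is the risk estimate of \citet{Stein1981} up to an additive constant. All minimizers are chosen measurably.

\subsection{Definitions of local minimax optimality}

Define the excess risk and the rescaled oracle risk by
\[
\mathcal E(\tf,\bbf)\triangleq R_n(\tf,\bbf)-\min_{\bw\in\W}R_n(\hf_\bw,\bbf),\qquad
r_\bbf\triangleq\frac n{\sigma^2}\min_{\bw\in\W}R_n(\hf_\bw,\bbf).
\]
Under Gaussian errors, the local minimax excess risk of a family $\mathbb M$ is
\begin{equation}
\Delta^{\rm all}(\mathbb M,r)\triangleq\sup_{\mathcal M\in\mathbb M}\ \inf_{\tf}\ \sup_{\bbf\in\mathcal F_n(F):\,r_\bbf\le r}\mathcal E(\tf,\bbf),
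\end{equation}
where $\tf$ ranges over all estimators. Define $\Delta^{\rm sim}$ by restricting $\tf$ to the form $\hf_{\tilde\bw}$ with data-dependent $\tilde\bw\in\W$. Define $\Delta^{\rm Cp}$ by taking $\tf=\hf^{\rm Cp}$. Then $\Delta^{\rm all}\le\Delta^{\rm sim}\le\Delta^{\rm Cp}$. We ask three questions.

\begin{description}
\item[Q1.] How does $\Delta^{\rm all}$ depend on $r$?
\item[Q2.] Can Mallows' weights, or any other weights in the simplex, attain it?
\item[Q3.] Is it larger for nonlinear candidates than for linear ones?
\end{description}

To state the answers, define for integers $m\ge1$
\[
\varphi_{\rm P}(m)\triangleq m\log(eMn),\qquad
\varphi_{\rm L}(m)\triangleq\begin{cases}m\log(eM/m),&m\le M,\\ M,&m>M.\end{cases}
\]
Take $\varphi=\varphi_{\rm P}$ in setting (P) and $\varphi=\varphi_{\rm L}$ in setting (L), and put
\begin{equation}\label{eq:Psi}
\Psi(v)\triangleq\inf_{m\ge1}\Big\{\varphi(m)+\frac vm\Big\},\qquad
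T\triangleq\inf_{m\ge1}\Big\{\varphi(m)+\frac n{m^2}\Big\},\qquad
t\triangleq1\wedge\sqrt{T/n}.
\end{equation}
The three rate functions are
\begin{equation}\label{eq:Phi}
\Phi^{\rm all}(r)\triangleq\Psi(r)+\{T\wedge\Psi(\sqrt{nr})\},\quad
\Phi^{\rm sim}(r)\triangleq\Psi(\sqrt{nr}),\quad
\Phi^{\rm Cp}(r)\triangleq T+\Psi(\sqrt{nr}).
\end{equation}
Their explicit orders are given in Section~\ref{sec:rates}.

\section{Convex aggregation}\label{sec:convex}

\subsection{Lower bounds}

\begin{theorem}[Lower bound]\label{thm:lower}
Let the errors be Gaussian and take $\varphi=\varphi_{\rm L}$. There are positive constants $c_0,c_1,M_0$, depending only on $F/\sigma$, such that if $M\ge M_0$, $\log(eM)\le c_0n$ and $2\le r\le n$, then
\[
\Delta^{\bullet}(\mathbb M^{\rm proj},r)\ge c_1\frac{\sigma^2}{n}\Phi^{\bullet}(r)
\qquad\text{for each }\bullet\in\{{\rm all},{\rm sim},{\rm Cp}\}.
\]
\end{theorem}

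The first construction in the proof uses rank-one projections onto lines that surround the mean. Their averages are biased toward the origin. An arbitrary estimator can remove this bias, but a convex combination cannot, and this separates $\Delta^{\rm sim}$ from $\Delta^{\rm all}$. The term $\Psi(r)$ needs a second construction, in which the oracle is compared with a posterior mean under a Gaussian prior with unknown variances.

\subsection{Upper bounds}

For $\bw\in\W$ and $s\ge0$, define
\begin{equation}\label{eq:stretch}
\hf_{\bw,s}\triangleq\hf_\bw+s\big(\hf_\bw-\tfrac23\bY\big),\qquad
\df_{\bw,s}\triangleq(1+s)\df_\bw-\tfrac23sn,
\end{equation}
and let $C_p(\bw,s)\triangleq\|\hf_{\bw,s}-\bY\|^2+2\sigma^2\df_{\bw,s}$. The \emph{stretched aggregate} $\hf^{\rm St}$ is $\hf_{\bw,s}$ at a minimizer of $C_p$ over $\W\times[0,t]$. Both quantities in \eqref{eq:stretch} are affine in $\bv=(1+s)\bw$. The minimization is therefore a convex quadratic program over $\{\bv\ge\mathbf0:1\le\sum_jv_j\le1+t\}$.

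\begin{theorem}[Upper bound]\label{thm:upper}
Assume (P) or (L). There is a constant $C$, depending only on $F/\sigma$ and, under (L), on $\kappa$, such that for every $\bbf\in\mathcal F_n(F)$,
\begin{align}
\mathcal E(\hf^{\rm St},\bbf)&\le C\frac{\sigma^2}n\big\{T+\Psi(r_\bbf)\big\},\label{eq:upSt}\\
\mathcal E(\hf^{\rm Cp},\bbf)&\le C\frac{\sigma^2}n\big\{T+\Psi(\sqrt{nr_\bbf})\big\}.\label{eq:upCp}
\end{align}
If $\sigma^2$ is replaced in the criterion by any statistic $\hat\sigma^2$, both bounds hold with the additional term $C\sigma^2\E(\hat\sigma^2/\sigma^2-1)^2$.
\end{theorem}

Here is the idea, with $\sigma=1$ and unnormalized losses. The stochastic error of $C_p$ near $\bw$ is of order $\Psi(U)$, where $U$ bounds the weighted mean of the candidates' losses and degrees of freedom. This quantity can be much larger than the loss $L$ of the average. By \eqref{eq:ball}, however, we can take $U$ close to $\langle\hf_\bw-\bbf,2\bxi-\bbf\rangle$. Cauchy--Schwarz then gives $U\lesssim\sqrt{nL}$, which leads to \eqref{eq:upCp}.

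The stretching direction $\hf_\bw-2\bY/3$ is approximately $-(2\bxi-\bbf)/3$. When $U\gg L$, stretching by $t$ thus lowers the loss by a multiple of $tU$, at a cost of order $nt^2$. This gain offsets $\Psi(U)$ up to a term of order $T$, which leads to \eqref{eq:upSt}.

When $r_\bbf\ll T$, the term $T$ can be reduced. Define the observable quantity
\[
H(\bw)\triangleq\langle\hf_\bw,\bY-\hf_\bw\rangle+\sigma^2\df_\bw\ge0 .
\]
For a constant $K$ and $\bar t\in\{0,t\}$, consider the convex programs
\begin{align}
&\min_{\bw\in\W,\ 0\le s\le\bar t}\ C_p(\bw,s)+K\sigma^2T,\label{eq:prog0}\\
&\min_{\bw\in\W}\ C_p(\bw,0)+H(\bw)/m+K\sigma^2\varphi(m),\qquad m\in\{1,2,4,\ldots\},\ m<2n.\label{eq:progm}
\end{align}
The \emph{safeguarded aggregate} $\hf^{(\bar t)}$ is the fit from the program with the smallest optimal value. In particular, $\hf^{(0)}$ is a convex combination of the candidates.

\begin{theorem}[Upper bound]\label{thm:safe}
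Assume (P) or (L). There is $K_0$, depending only on $F/\sigma$ and, under (L), on $\kappa$, such that for each $K\ge K_0$ and every $\bbf\in\mathcal F_n(F)$,
\[
\mathcal E(\hf^{(t)},\bbf)\le C\frac{\sigma^2}n\Phi^{\rm all}(r_\bbf\vee1),\qquad
\mathcal E(\hf^{(0)},\bbf)\le C\frac{\sigma^2}n\Phi^{\rm sim}(r_\bbf\vee1).
\]
The constant $C$ depends on the same quantities and on $K$.
\end{theorem}

None of these procedures uses $r_\bbf$. The proofs also give deviation bounds relative to the realized oracle loss; see \eqref{eq:pathSt} and \eqref{eq:pathSafe}.

\section{Local minimax rates}\label{sec:rates}

\begin{theorem}[Minimax rates]\label{thm:rates}
Let the errors be Gaussian, and let $n,M,r$ satisfy the conditions of Theorem~\ref{thm:lower}. The following hold with constants depending only on $F/\sigma$.

\noindent(i) With $\varphi=\varphi_{\rm L}$, we have $\Delta^\bullet(\mathbb M^{\rm lin},r)\asymp\sigma^2\Phi^\bullet(r)/n$ for each $\bullet\in\{{\rm all},{\rm sim},{\rm Cp}\}$.

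\noindent(ii) Suppose also that $M\ge n$, and put $\rho=r/n$ and $\varepsilon=(\log M)/n$. For each $\mathbb M\in\{\mathbb M^{\rm proj},\mathbb M^{\rm lin},\mathbb M^{\rm pen}\}$,
\begin{align*}
\Delta^{\rm all}(\mathbb M,r)&\asymp\sigma^2\big\{\varepsilon+(\rho\varepsilon)^{1/2}+\min(\varepsilon^{2/3},\rho^{1/4}\varepsilon^{1/2})\big\},\\
\Delta^{\rm sim}(\mathbb M,r)&\asymp\sigma^2\big\{\varepsilon+\rho^{1/4}\varepsilon^{1/2}\big\},\\
\Delta^{\rm Cp}(\mathbb M,r)&\asymp\sigma^2\big\{\varepsilon^{2/3}+\rho^{1/4}\varepsilon^{1/2}\big\}.
\end{align*}
\end{theorem}

In part (i), balancing the two terms in \eqref{eq:Psi} gives, for $v\ge1$,
\[
\Psi(v)\asymp\begin{cases}M,&M\le\sqrt v,\\ \log(eM)+\sqrt{v\log(eM/\sqrt v)},&M>\sqrt v,\end{cases}
\qquad
T\asymp\begin{cases}M,&M\le n^{1/3},\\ n^{1/3}\log^{2/3}(eM/n^{1/3}),&M>n^{1/3}.\end{cases}
\]
At $r=n$, all three rates reduce to the classical convex aggregation rate. For $\rho\ge\varepsilon^2$, the rates in part (ii), divided by $\sigma^2$, are as follows.

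\begin{center}
\begin{tabular}{lccc}
\toprule
&$\rho\le\varepsilon^{2/3}$&$\varepsilon^{2/3}\le\rho\le\varepsilon^{1/3}$&$\varepsilon^{1/3}\le\rho\le1$\\
\midrule
All estimators&$\rho^{1/4}\varepsilon^{1/2}$&$\varepsilon^{2/3}$&$\rho^{1/2}\varepsilon^{1/2}$\\
Best simplex weights&$\rho^{1/4}\varepsilon^{1/2}$&$\rho^{1/4}\varepsilon^{1/2}$&$\rho^{1/4}\varepsilon^{1/2}$\\
Mallows' weights&$\varepsilon^{2/3}$&$\rho^{1/4}\varepsilon^{1/2}$&$\rho^{1/4}\varepsilon^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}

The first row answers Q1. The answer to Q2 is negative for $\varepsilon^{2/3}\ll\rho\ll1$. At $\rho=\varepsilon^{1/3}$, for example, simplex weights give at best $\varepsilon^{7/12}$, while the stretched aggregate gives $\varepsilon^{2/3}$. The answer to Q3 is negative when $M\ge n$.

\section{Discussion}\label{sec:disc}

The minimax optimality of Mallows averaging is a statement about the worst value of the oracle risk. For penalized least squares candidates, a smaller oracle risk permits a faster rate, and over a wide range that rate requires leaving the convex hull. The modification is small and tolerates an estimated variance. By Theorem~\ref{thm:upper}, a relative root mean squared error of order $\sqrt{T/n}$ in $\hat\sigma^2$ does not change the bound for $\hf^{\rm St}$.

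Some structure of the kind assumed here is needed. A deterministic vector has the form \eqref{eq:prox} with a penalty minimized at that vector. If the penalties may have different minimizers, the classical lower bound therefore applies even at zero oracle risk. For linear candidates, the construction of \citet{Peng2026} shows that a bound $A>1$ on the operator norms does not suffice.

For nonlinear candidates, our upper bounds hold for every $M$, but we have shown that they are sharp only for $M\ge n$, and their proof uses Gaussian errors. We have not determined the local rate for a small number of nonlinear candidates. The safeguard constant $K$ also requires an upper bound on $F/\sigma$, although $\hf^{\rm St}$ does not.

\appendix
\section*{Appendix}

We rescale so that $\sigma=1$ and write $F$ for $F/\sigma$. Losses and risks are no longer divided by $n$, so $r_\bbf$ is the oracle risk. Constants $c,C$ may change between occurrences and depend only on $F$ and $\kappa$ unless stated otherwise.

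Both versions of $\varphi$ are restrictions of nondecreasing concave functions that vanish at zero. They are therefore subadditive. The function $\Psi$ is concave, nondecreasing and $1$-Lipschitz, and $\Psi\wedge T\ge\varphi(1)\ge1$. It follows that $\Psi$ is subadditive and that $\Psi(av)\le a\Psi(v)$ for $a\ge1$.

\section{Proof of Theorem~\ref{thm:lower}}

Here $\varphi=\varphi_{\rm L}$. For an integer $1\le m\le M/2$, put $d=\lfloor\log_2(M/m)\rfloor$ and $D=md$. Then
\begin{equation}
m2^d\le M,\qquad\tfrac13\varphi(m)\le D\le\tfrac32\varphi(m).
\end{equation}
Each collection below has $m2^d$ members and is padded to size $M$ by repetition. Taking $M_0$ large makes $D$ exceed any prescribed constant. We take $c_0\le1/6$.

For $k=1,2$, let $m_k(v)$ be the largest $m\le M/2$ with $m^k\varphi(m)\le v$, or $1$ if there is none. For $0<\gamma\le1$,
\begin{equation}\label{eq:mk}
\Psi(v)\le4\gamma^{-1}\varphi(m_1(\gamma v)),\qquad T\le4\gamma^{-1}\varphi(m_2(\gamma n)).
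\end{equation}
Indeed, if the selected $m$ equals $\lfloor M/2\rfloor$, then $\Psi(v),T\le M\le3\varphi(m)$. Otherwise $m+1$ violates the constraint. We then insert $m+1$ in \eqref{eq:Psi} and use $\varphi(m+1)\le2\varphi(m)$.

\step{Step 1: A collection of rank-one projections.}
Suppose $D<n$. Take a coordinate vector $\be_0$ and $D$ further coordinates, split into $m$ blocks of size $d$. For $\zeta\in\{\pm1\}^d$, let $\zeta^{(b)}\in\R^n$ equal $\zeta$ on block $b$ and zero elsewhere. Set
\[
\tau^2=F^2n/2,\qquad\delta^2=1\wedge(F^2/63),\qquad\bu_{b,\zeta}=\tau\be_0+m\delta\,\zeta^{(b)}.
\]
These vectors have common squared norm $\nu^2=\tau^2+\delta^2mD$. The candidates are the projections onto the lines they span.

For $\bom=(\omega_1,\ldots,\omega_m)\in\{\pm1\}^D$, let
\[
\bbf_{\bom}=\tau\be_0+\delta\bom=\frac1m\sum_{b}\bu_{b,\omega_b}\in\mathcal F_n(F).
\]
Let $\bA_{\bom}$ be the average of the $m$ projections indexed by $(b,\omega_b)$. Since $\langle\bu_{b,\omega_b},\bbf_{\bom}\rangle=\tau^2+\delta^2D$ for every $b$, we have $\bA_{\bom}\bbf_{\bom}=(1-\eta)\bbf_{\bom}$ with $\eta=\delta^2(m-1)D/\nu^2$. Also $\|\bA_{\bom}\|_{\rm F}\le1$. Hence
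\begin{equation}\label{eq:oracle1}
r_{\bbf_{\bom}}\le1+\eta^2(\tau^2+\delta^2D)\le1+\delta^4(m-1)^2D^2/\tau^2 .
\end{equation}
Let $\bom$ be uniform. Any test of one of its signs errs with probability at least $\mathbb P\{N(0,1)>1\}>1/7$. Thus every estimator $\bg$ of $\delta\bom$ satisfies
\begin{equation}\label{eq:cube}
\E\|\bg-\delta\bom\|^2\ge\delta^2D/7 .
\end{equation}

\step{Step 2: The term $T\wedge\Psi(\sqrt{nr})$.}
Choose $m=m_1(\sqrt{nr})\wedge m_2(n)$. Then $D<n$, and \eqref{eq:mk} gives $T\wedge\Psi(\sqrt{nr})\le12D$. If $m=1$, the last term of \eqref{eq:oracle1} vanishes. If $m\ge2$, then $(mD)^2\le9nr/4$ and $m^2D\le3n/2$. In both cases,
\[
r_{\bbf_{\bom}}\le1+\delta^2(r\wedge D)/14\le r .
\]
By \eqref{eq:cube}, the average excess risk of any estimator is at least $\delta^2D/14-1\ge\delta^2D/28$. This proves the lower bound $c\{T\wedge\Psi(\sqrt{nr})\}$ for all estimators. In particular, it proves the lower bound $c\varphi(1)$.

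\step{Step 3: Weights in the simplex.}
Use the same construction with $m=m_1(\gamma\sqrt{nr})$, where $\gamma$ is a small constant. By \eqref{eq:mk}, $\Psi(\sqrt{nr})\le C\varphi(m)$. If $m=1$, Step~2 suffices. Assume $m\ge2$. Then $mD\le\frac32\gamma\sqrt{nr}$, so $D<n$ and $r_{\bbf_{\bom}}\le r$ as before. Put
\[
\theta=mD/\tau^2\le3\gamma/F^2,\qquad\beta=\tau(1-\tau^2/\nu^2),
\]
and take $\gamma$ so small that $\theta\le1/4$. We have $\beta/\tau\le\delta^2\theta$. Since $m^2\le\theta\tau^2$, we also have $\beta\le\delta^2D\sqrt\theta$. As $\eta\le\beta/\tau$, \eqref{eq:oracle1} gives
\begin{equation}\label{eq:oracle2}
r_{\bbf_{\bom}}\le1+\beta^2+\theta^2\delta^2D .
\end{equation}

We show that every convex combination pays almost all of $\beta^2$. Enumerate the vectors $\bu_{b,\zeta}$ as $\bu_j$, and let $\bw\in\W$ depend arbitrarily on the data. Put $a_j=\langle\bu_j,\bY\rangle/\nu^2$ and $\bar a=\sum_jw_ja_j$. Then $\hf_\bw=\tau\bar a\,\be_0+\bg$, where $\bg$ is supported on the $D$ block coordinates. Let $\bY'$ be the restriction of $\bY$ to those coordinates, and let $\xi_0=\langle\be_0,\bxi\rangle$. Jensen's inequality gives
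\[
\nu^2\bar a^2\le\nu^2\sum_jw_ja_j^2=\langle\hf_\bw,\bY\rangle=\tau\bar a(\tau+\xi_0)+\langle\bg,\bY'\rangle .
\]
If $\bar a\ge1/2$, dividing by $\bar a$ and rearranging yields
\[
\tau(1-\bar a)\ge\beta-|\xi_0|-2\|\bg\|\|\bY'\|/\tau .
\]
If $\bar a<1/2$, the same inequality holds because $\beta\le\tau/2$. Now use $z^2\ge\beta^2+2\beta(z-\beta)$ and
\[
4\|\bg\|\|\bY'\|\le4\|\bg-\delta\bom\|^2+4\delta^2D+2\|\bY'\|^2,\qquad\E\|\bY'\|^2\le2D .
\]
Together with the bounds on $\beta$, these give
\[
\E\|\hf_\bw-\bbf_{\bom}\|^2\ge\beta^2+(1-4\theta)\E\|\bg-\delta\bom\|^2-(2\sqrt\theta+8\theta)\delta^2D .
\]
Subtract \eqref{eq:oracle2} and apply \eqref{eq:cube}. For small $\gamma$, the average excess risk is at least $\delta^2D/14-1\ge c\Psi(\sqrt{nr})$. This proves the bound for $\Delta^{\rm sim}$.

\step{Step 4: The term $\Psi(r)$.}
Choose $m=m_1(\gamma r)$ with $\gamma$ small. By \eqref{eq:mk} and Step~2, we may assume $m\ge2$, and it suffices to prove a lower bound $cD$. Let $p\in[m^2,2m^2)$ be a power of two. Let $q_1,\ldots,q_m\in\{\pm1\}^p$ be distinct columns of a Hadamard matrix. We use $N=pd\le3\gamma r$ coordinates, indexed by $(i,k)$ with $i\le p$ and $k\le d$. For $b\le m$ and $\zeta\in\{\pm1\}^d$, candidate $(b,\zeta)$ projects onto the coordinates with $q_{bi}\zeta_k=1$.

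Given $\bom\in\{\pm1\}^D$, put weight $3/(4m)$ on $(b,\omega_b)$ and weight $1/(4m)$ on $(b,-\omega_b)$ for each $b$. The resulting matrix $\bA_{\bom}$ is diagonal, with entries
\[
\lambda_{ik}=\frac12+\frac1{4m}\sum_bq_{bi}\omega_{bk}\in[1/4,3/4].
\]
Draw $\bom$ uniformly. Given $\bom$, draw independent $f_{ik}\sim N(0,\lambda_{ik}/(1-\lambda_{ik}))$, and set the other coordinates of $\bbf$ to zero. Then $\E(\bbf\mid\bY,\bom)=\bA_{\bom}\bY$. For any estimator $\tf$, it follows that
\begin{equation}\label{eq:pyth}
\E\|\tf-\bbf\|^2-\E r_\bbf\ge\E\|\tf-\bbf\|^2-\E\|\bA_{\bom}\bY-\bbf\|^2=\E\|\tf-\bA_{\bom}\bY\|^2 .
\end{equation}

Given $\bom$, the variable $Y_{ik}$ is independent of the remaining coordinates $\bY_-$ and is centered normal with variance in $[4/3,4]$. Its density is thus at least $c$ on $[1,2]$, and
\[
\E(\tilde f_{ik}-\lambda_{ik}Y_{ik})^2\ge c\int_1^2\E\big\{\tilde f_{ik}(y,\bY_-)/y-\lambda_{ik}\big\}^2dy\ge c\,\E\Var(\lambda_{ik}\mid\bY).
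\]
Orthogonality of the $q_b$ gives
\[
\sum_{i,k}\E\Var(\lambda_{ik}\mid\bY)=\frac p{16m^2}\sum_{b,k}\E\Var(\omega_{bk}\mid\bY).
\]
Changing one sign $\omega_{bk}$ changes $p$ of the $\lambda_{ik}$, each by $1/(2m)$. The Kullback--Leibler divergence between the two laws of $\bY$ is therefore at most $Cp/m^2\le2C$. Even when the other signs are known, a test of $\omega_{bk}$ has average error probability at least $e^{-2C}/4$ \citep[Section~2.4]{Tsybakov2009}. Hence $\E\Var(\omega_{bk}\mid\bY)\ge c$, and \eqref{eq:pyth} is at least $cD$.

It remains to restrict the prior. Let $\mathcal B$ be the ball $\|\bbf\|^2\le6N$ in the chosen coordinates. For small $\gamma$, each $\bbf\in\mathcal B$ belongs to $\mathcal F_n(F)$ and satisfies $r_\bbf\le\|\bbf\|^2+N\le r$. We may assume that $\tf\in\mathcal B$, since projecting onto $\mathcal B$ does not increase the risk there. For $\bbf\notin\mathcal B$, the loss is then at most $4\|\bbf\|^2$. Under the prior, $\|\bbf\|^2\le3S$ with $S\sim\chi^2_N$. The complement of $\mathcal B$ thus contributes at most
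\[
12\,\E[S\mathbf1\{S>2N\}]\le24\,\E(S-N)^2/N=48
\]
to the left side of \eqref{eq:pyth}. The maximal excess risk on $\mathcal B$ is at least $cD-48\ge cD/2$. With Step~2, this proves the bound for $\Delta^{\rm all}$.

\step{Step 5: Mallows' weights.}
By Step~3, it suffices to prove a lower bound $cT$. Take $m=m_2(n/6)$ and $p=4m^2$, so that $pD\le n$ and $T\le CD$. Choose $D$ disjoint blocks of $p$ coordinates, arranged in $m$ groups of $d$ blocks. For each group and each subset of its blocks, include the projection onto that subset. Let $\bbf=\mathbf0$. Then $r_\bbf=0$, because the zero matrix is a candidate.

A convex combination multiplies block $k$ by some $\lambda_k$, and every $\lambda\in[0,1/m]^D$ is available. Let $S_k\sim\chi^2_p$ be the squared norm of $\bY$ on block $k$. Relative to the zero fit, the criterion decreases by
\[
J(\lambda)=\sum_k\{2\lambda_k(S_k-p)-\lambda_k^2S_k\}.
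\]
There is a universal $a\in(0,1)$ with $\E(S_k-p)_+\ge a\sqrt p$. The feasible choice $\lambda_k=ap^{-1/2}\mathbf1\{S_k>p\}$ shows that the Mallows solution has $\E J(\hat\lambda)\ge a^2D$. Its loss is $\hat L=\sum_k\hat\lambda_k^2S_k$, and $\E\{(S_k-p)^2/S_k\}=2p/(p-2)\le4$. By Cauchy--Schwarz, $\E J(\hat\lambda)\le4(D\,\E\hat L)^{1/2}$. Thus $\E\hat L\ge a^4D/16$. \qed

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:safe}}

\subsection{Preliminaries}

\begin{lemma}[Rate functions]\label{lem:Psi}
For all $v\ge0$ and all integers $k,m\ge1$,
\[
\Psi(v)\le k\varphi(m)+\frac v{km},\qquad\Psi(v)\le kT+\frac{tv}k,\qquad\Psi(\sqrt{nv})\ge\frac{v\wedge T}2 .
\]
\end{lemma}

\begin{proof}
The first inequality follows from $\varphi(km)\le k\varphi(m)$. For the second, it suffices to show $\varphi(m)\le T$ for $m=\lceil1/t\rceil$. This is clear if $t=1$. Otherwise every $m'<m$ has $\varphi(m')+n/m'^2>1+T$. The infimum defining $T$ can then be restricted to $m'\ge m$, which gives the claim.

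For the third inequality, we may assume $v\le T$. For every $m$, either $\varphi(m)\ge v/2$ or $n/m^2\ge v/2$. In the latter case $\sqrt{nv}/m\ge v/2$.
\end{proof}

Define
\[
L(\bw,s)=\|\hf_{\bw,s}-\bbf\|^2,\qquad G(\bw,s)=\langle\bxi,\hf_{\bw,s}-\bbf\rangle-\df_{\bw,s}.
\]
We omit $s$ when it is zero, and write $L_j,G_j$ for the values at the $j$th candidate. Direct expansion gives
\begin{align}
L(\bw,s)&=C_p(\bw,s)+2G(\bw,s)-\|\bxi\|^2,\label{eq:LC}\\
\hf_{\bw,s}-\bbf&=(1+s)(\hf_\bw-\bbf)-\tfrac s3(2\bxi-\bbf).\label{eq:err}
\end{align}
Put $U(\bw)=L(\bw)+H(\bw)$. By \eqref{eq:ball},
\[
\sum_jw_j\|\hf_j-\hf_\bw\|^2=\langle\hf_\bw,\bY-\hf_\bw\rangle-\sum_jw_j\langle\hf_j,\bY-\hf_j\rangle\le\langle\hf_\bw,\bY-\hf_\bw\rangle .
\]
The left side equals $\sum_jw_jL_j-L(\bw)$. Consequently,
\begin{equation}\label{eq:spread}
\sum_jw_j\|\hf_j-\hf_\bw\|^2\le\sum_jw_j(L_j+\df_j)\le U(\bw).
\end{equation}

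\begin{lemma}[Nonlinear candidates]\label{lem:gauss}
Under (P), $\E\exp\{\lambda G_j-\lambda^2(L_j+\df_j)\}\le1$ for all $|\lambda|\le1/2$.
\end{lemma}

\begin{proof}
The map $\bz\mapsto\bz-\lambda\{\mu_j(\bbf+\bz)-\bbf\}$ differs from the identity by a contraction, so it is a bi-Lipschitz bijection of $\R^n$. Change variables by this map in the integral of the standard normal density. If $a_1,\ldots,a_n\in[0,1]$ are the eigenvalues of the Jacobian of $\mu_j$ at $\bY$, the result is
\[
\E\Big[\prod_i(1-\lambda a_i)\exp\big\{\lambda\langle\bxi,\hf_j-\bbf\rangle-\lambda^2L_j/2\big\}\Big]=1 .
\]
Now use $\log(1-\lambda a_i)\ge-\lambda a_i-\lambda^2a_i$ and $\sum_ia_i=\df_j$.
\end{proof}

\begin{lemma}[Linear candidates]\label{lem:sub}
Let the errors be as in (L). Let $\mathcal V$ be a linear space of pairs $(\bB,\ba)\in\R^{n\times n}\times\R^n$ of dimension at most $k$, where $k\ge1$. For $z\ge0$, with probability at least $1-Ce^{-z}$, every $(\bB,\ba)\in\mathcal V$ satisfies
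\[
|\langle\bxi,\ba+\bB\bxi\rangle-\tr\bB|\le C\sqrt{k+z}\,\|\ba+\bB\bxi\|+C(k+z)\|\bB\|_\op .
\]
\end{lemma}

\begin{proof}
Put $q=k+z$. For $v=(\bB,\ba)$, let $\Gamma(v)$ be the linear form inside the absolute value. Define
\[
\varrho(v)^2=\|\ba\|^2+\|\bB\|_{\rm F}^2,\qquad Q(v)=\|\ba+\bB\bxi\|^2-\varrho(v)^2,\qquad|v|=\varrho(v)\vee\sqrt{\Lambda q}\,\|\bB\|_\op,
\]
where $\Lambda\ge1$ is chosen below. A similar mixed norm is used by \citet{Peng2026}.

The Hanson--Wright inequality \citep{Rudelson2013} states that, for a fixed matrix $\mathbf S$, we have $|\bxi^\top\mathbf S\bxi-\tr\mathbf S|\le C(\|\mathbf S\|_{\rm F}\sqrt u+\|\mathbf S\|_\op u)$ with probability at least $1-2e^{-u}$. Apply it to $\bB$ and $\bB^\top\bB$, and apply the sub-Gaussian tail bound to $\langle\ba,\bxi\rangle$ and $\langle\bB^\top\ba,\bxi\rangle$. For fixed $v$ with $|v|\le1$, this gives $|\Gamma(v)|\le C\sqrt q$ and $|Q(v)|\le C/\sqrt\Lambda$ with probability at least $1-8e^{-3q}$. Here $C$ does not depend on $\Lambda$.

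Take a union bound over a $1/8$-net of the unit ball of $|\cdot|$ with at most $17^k$ points. The supremum of $|\Gamma|$ on the ball is at most $8/7$ times its maximum on the net. If $S$ is the supremum of $|Q|$ on the ball, polarization bounds the associated bilinear form by $2S$. Thus $|Q(v)-Q(v')|\le S/2$ for points of the ball with $|v-v'|\le1/8$, and $S$ is at most twice the maximum on the net.

Choose $\Lambda$ so that $S\le1/2$. Then $\varrho(v)^2\le\|\ba+\bB\bxi\|^2+|v|^2/2$ for all $v$, and hence $|v|^2\le2\|\ba+\bB\bxi\|^2+2\Lambda q\|\bB\|_\op^2$. Substitute this into $|\Gamma(v)|\le C\sqrt q\,|v|$.
\end{proof}

\begin{lemma}[Uniform control]\label{lem:event}
Assume (P) or (L), and let $0\le x\le2\log n$. There is an event $\Omega_x$ of probability at least $1-Ce^{-x}$ on which
\begin{equation}\label{eq:E1}
\big|\|\bxi\|^2-n\big|+|\langle\bbf,\bxi\rangle|\le C\sqrt{n(1+x)},
\end{equation}
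and, for all $\bw,\bw'\in\W$ and $s,s'\in[0,1]$,
\begin{align}
|G(\bw)|&\le\tfrac12U(\bw)+C\{\varphi(1)+x\},\label{eq:E2}\\
2|G(\bw,s)-G(\bw',s')|&\le\tfrac18\|\hf_{\bw,s}-\hf_{\bw',s'}\|^2\notag\\
&\quad+C_0\big\{\Psi(U(\bw))+\Psi(U(\bw'))+n(s^2+s'^2)+x\big\}.\label{eq:E3}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:E1} follows from the two tail bounds used in Lemma~\ref{lem:sub}. It implies $\|\bxi\|^2+\|\bY\|^2\le Cn$. Since $\|\hf_\bw\|\le\|\bY\|$ and $\df_\bw\le n$, it also implies $U(\bw)\le Cn$.

\step{Case (P).}
Apply Lemma~\ref{lem:gauss} and Markov's inequality with $\lambda=\pm1/(2m)$, for all $m\le n$ and $j\le M$. With probability at least $1-n^{-2}$,
\[
|G_j|\le\frac{L_j+\df_j}{2m}+2m\log(2Mn^3)\qquad\text{for all such }m,j.
\]
Averaging and using \eqref{eq:spread} gives $|G(\bw)|\le U(\bw)/(2m)+6\varphi(m)$. The choice $m=1$ proves \eqref{eq:E2}. Since $U(\bw)\le Cn$, restricting the infimum in $\Psi(U(\bw))$ to $m\le n$ changes it by at most a constant factor. Thus $|G(\bw)|\le C\Psi(U(\bw))$. By \eqref{eq:err},
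\[
G(\bw,s)=(1+s)G(\bw)+\tfrac s3\big\{\langle\bbf,\bxi\rangle-2(\|\bxi\|^2-n)\big\}.
\]
The last term is at most $C(ns^2+1+x)$ in absolute value. This proves \eqref{eq:E3}.

\step{Case (L).}
For a set $J$ of $k\ge1$ indices, let $\mathcal V_J$ be spanned by $(\bI,\mathbf0)$, $(\mathbf0,\bbf)$ and the pairs $(\bA_j,\bA_j\bbf-\bbf)$ with $j\in J$. If $\bw$ is supported on $J$, then \eqref{eq:err} shows that $\hf_{\bw,s}-\bbf=\ba+\bB\bxi$ for some $(\bB,\ba)\in\mathcal V_J$ with $\|\bB\|_\op\le2$ and $\tr\bB=\df_{\bw,s}$.

Apply Lemma~\ref{lem:sub} to every $\mathcal V_J$ with $z=2\varphi(k)+x$. There are at most $e^{\varphi(k)}$ sets of size $k$, and $\varphi(k)\ge k$ for $k\le M$. The total failure probability is therefore at most $Ce^{-x}$. Singletons give $|G_j|\le L_j/2+C\{\varphi(1)+x\}$, and \eqref{eq:E2} follows by averaging. For weights whose joint support has size $k$, we obtain
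\begin{equation}\label{eq:sparse}
2|G(\bw,s)-G(\bw',s')|\le\tfrac18\|\hf_{\bw,s}-\hf_{\bw',s'}\|^2+C\{\varphi(k)+x\}.
\end{equation}

Now fix the data and arbitrary $\bw,\bw'$. Let $\tilde\bw$ and $\tilde\bw'$ be the empirical distributions of independent samples of sizes $m$ and $m'$ from $\bw$ and $\bw'$. Their joint support size $k$ satisfies $\varphi(k)\le\varphi(m)+\varphi(m')$. By \eqref{eq:spread}, the sampling expectation of $\|\hf_{\tilde\bw,s}-\hf_{\tilde\bw',s'}\|^2$ is at most
\[
\|\hf_{\bw,s}-\hf_{\bw',s'}\|^2+4U(\bw)/m+4U(\bw')/m' .
\]
Apply \eqref{eq:sparse} to $(\tilde\bw,\tilde\bw')$ and take the sampling expectation, using that $G$ is affine in the weights. The infimum over $m$ and $m'$ gives \eqref{eq:E3}.
\end{proof}

\subsection{Proof of the main results}

In Steps 1--5 we work on $\Omega_x$. Let $\bw^\circ$ minimize $L(\bw)$ over $\W$, and write
\[
L^\circ=L(\bw^\circ),\qquad U^\circ=U(\bw^\circ),\qquad P=\Psi\big(\sqrt{n(L^\circ+1+x)}\big),\qquad y=\varphi(1)+x .
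\]
We use $nt^2\le T$ and $\varphi(1)\le T\wedge\Psi$ without further comment.

\step{Step 1: Consequences of the geometry.}
Substitute $\bY=\bbf+\bxi$ and $\df_\bw=\langle\bxi,\hf_\bw-\bbf\rangle-G(\bw)$ into the definition of $U$. This gives the identity
\[
U(\bw)=\langle\hf_\bw-\bbf,2\bxi-\bbf\rangle+\langle\bbf,\bxi\rangle-G(\bw).
\]
By \eqref{eq:E2},
\begin{equation}\label{eq:key}
\tfrac12U(\bw)-Cy\le\langle\hf_\bw-\bbf,2\bxi-\bbf\rangle+\langle\bbf,\bxi\rangle\le\tfrac32U(\bw)+Cy .
\end{equation}
Since $\|2\bxi-\bbf\|\le C\sqrt n$, Cauchy--Schwarz and \eqref{eq:E1} give $U^\circ\le C\sqrt{n(L^\circ+1+x)}+Cy$. Hence
\begin{equation}\label{eq:UP}
\Psi(U^\circ)\le C(P+x).
\end{equation}
Applying \eqref{eq:key} at two weight vectors gives
\begin{equation}\label{eq:UU}
U(\bw)\le3U(\bw')+C\sqrt n\,\|\hf_\bw-\hf_{\bw'}\|+Cy .
\end{equation}
Finally, square \eqref{eq:err} at $s=t$. Bound the cross term by \eqref{eq:key}, and use $t|\langle\bbf,\bxi\rangle|\le C(T+x)$. The result is
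\begin{equation}\label{eq:gain}
L(\bw^\circ,t)\le L^\circ+3tL^\circ-\tfrac13tU^\circ+C(T+x).
\end{equation}

\step{Step 2: Localization.}
Let $s,s'\in[0,t]$ and $\delta=\|\hf_{\bw,s}-\hf_{\bw',s'}\|$. Then $\|\hf_\bw-\hf_{\bw'}\|\le\delta+Ct\sqrt n$. By \eqref{eq:UU} and the second inequality of Lemma~\ref{lem:Psi},
\[
\Psi(U(\bw))\le3\Psi(U(\bw'))+\Psi(C\sqrt n\,\delta+Ctn)+Cy\le3\Psi(U(\bw'))+C(\sqrt T\delta+T+x).
\]
Therefore, for a constant $C_1$,
\begin{equation}\label{eq:loc}
C_0\{\Psi(U(\bw))+n(s^2+s'^2)\}\le\tfrac18\delta^2+C_1\{T+\Psi(U(\bw'))+x\}.
\end{equation}
Combining this with \eqref{eq:E3} gives
\begin{equation}\label{eq:GG}
2|G(\bw,s)-G(\bw',s')|\le\tfrac14\delta^2+C\{T+\Psi(U(\bw'))+x\}.
\end{equation}

\step{Step 3: Approximate minimizers.}
Let $\bar t\in\{0,t\}$. Suppose that $(\hat\bw,\hat s)\in\W\times[0,\bar t]$ minimizes $C_p$ on this set up to an error $\eta\ge0$, and write $\hat L=L(\hat\bw,\hat s)$. Fix $s\in[0,\bar t]$ and let $\delta=\|\hf_{\hat\bw,\hat s}-\hf_{\bw^\circ,s}\|$. In the coordinates $\bv=(1+s)\bw$, the midpoint of the two points is feasible. Its criterion value is the average of their values minus $\delta^2/4$. Thus
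\[
C_p(\hat\bw,\hat s)-C_p(\bw^\circ,s)\le2\eta-\delta^2/2 .
\]
By \eqref{eq:LC} and \eqref{eq:GG},
\begin{equation}\label{eq:master}
\hat L\le L(\bw^\circ,s)+2\eta+C_2\{T+\Psi(U^\circ)+x\}.
\end{equation}
Taking $s=0$ and using \eqref{eq:UP} gives
\begin{equation}\label{eq:pathCp}
\hat L-L^\circ\le2\eta+C(T+P+x).
\end{equation}

Now let $\bar t=t$. If $U^\circ\le18L^\circ$, take $s=0$ in \eqref{eq:master} and use $\Psi(U^\circ)\le18\Psi(L^\circ)$. Otherwise take $s=t$. Then \eqref{eq:gain} gives $L(\bw^\circ,t)\le L^\circ-tU^\circ/6+C(T+x)$, while Lemma~\ref{lem:Psi} with $k=\lceil6C_2\rceil$ gives $C_2\Psi(U^\circ)\le CT+tU^\circ/6$. In both cases,
\begin{equation}\label{eq:pathSt}
\hat L-L^\circ\le2\eta+C\{T+\Psi(L^\circ)+x\}.
\end{equation}
The estimators of Theorem~\ref{thm:upper} correspond to $\eta=0$.

\step{Step 4: Estimated variance.}
Put $\gamma=\hat\sigma^2-1$, and let $\hat C_p=C_p+2\gamma\,\df_{\bw,s}$ be the modified criterion. By \eqref{eq:LC} and the definition of $G$,
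\[
L(\bw,s)=\hat C_p(\bw,s)+2(1+\gamma)G(\bw,s)-2\gamma\langle\bxi,\hf_{\bw,s}-\bbf\rangle-\|\bxi\|^2 .
\]
Suppose $|\gamma|\le1/2$, and repeat Step~3 for a minimizer of $\hat C_p$. The terms involving $\delta$ are at most
\[
-\tfrac12\delta^2+\tfrac38\delta^2+C|\gamma|\sqrt n\,\delta\le Cn\gamma^2 .
\]
If $|\gamma|>1/2$, then simply $\hat L\le Cn\le4Cn\gamma^2$. Thus \eqref{eq:pathCp} and \eqref{eq:pathSt} hold with $Cn\gamma^2$ in place of $2\eta$.

\step{Step 5: The safeguard.}
Let $k=\lceil8C_0\rceil$ and $K\ge K_0\triangleq C_1\vee C_0k$. Constants may now depend on $K$. Let $(\hat\bw,\hat s)$ be the selected solution of \eqref{eq:prog0}--\eqref{eq:progm}, and let $\hat\pi\ge0$ be its penalty. Comparison with \eqref{eq:prog0} shows that Step~3 applies with $\eta=KT$.

Next compare with $\bw^\circ$ in \eqref{eq:progm}. Since $H(\bw^\circ)\le U^\circ\le Cn$, the restriction to powers of two below $2n$ costs only a constant factor. Hence
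\[
C_p(\hat\bw,\hat s)+\hat\pi\le C_p(\bw^\circ,0)+C\Psi(U^\circ).
\]
With $\delta=\|\hf_{\hat\bw,\hat s}-\hf_{\bw^\circ}\|$, \eqref{eq:LC} and \eqref{eq:E3} give
\[
\hat L\le L^\circ+\tfrac18\delta^2+\big[C_0\{\Psi(U(\hat\bw))+n\hat s^2\}-\hat\pi\big]+C\{\Psi(U^\circ)+x\}.
\]
If \eqref{eq:prog0} is selected, then $\hat\pi=KT$, and \eqref{eq:loc} bounds the bracket by $\delta^2/8+C_1\{\Psi(U^\circ)+x\}$. If \eqref{eq:progm} is selected, then $\hat s=0$ and $U(\hat\bw)=\hat L+H(\hat\bw)$. The first inequality of Lemma~\ref{lem:Psi} then bounds the bracket by $\hat L/8$. Using $\delta^2\le2\hat L+2L^\circ$ and \eqref{eq:UP}, we obtain in either case
\begin{equation}\label{eq:nonsharp}
\hat L\le4L^\circ+C(P+x).
\end{equation}

By Lemma~\ref{lem:Psi}, $L^\circ\wedge T\le2P$. If $L^\circ\le T$, then \eqref{eq:nonsharp} bounds $\hat L-L^\circ$ by $C(P+x)$. If $L^\circ>T$, then $T\le2P$. Combining these facts with \eqref{eq:pathCp} and \eqref{eq:pathSt} yields
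\begin{equation}\label{eq:pathSafe}
\hat L-L^\circ\le\begin{cases}C\{\Psi(L^\circ)+(T\wedge P)+x\},&\bar t=t,\\ C(P+x),&\bar t=0.\end{cases}
\end{equation}

\step{Step 6: Bounds in expectation.}
Let $X$ be the smallest integer $x\in[0,2\log n]$ for which $\Omega_x$ occurs, and set $X=0$ if there is none. By Lemma~\ref{lem:event}, $\E X\le C$, and the probability that there is none is at most $Cn^{-2}$. Every estimator considered satisfies $\hat L\le C(n+\|\bxi\|^2)$, so $\E\hat L^2\le Cn^2$. By Cauchy--Schwarz, the exceptional event contributes at most $C$ to the risk.

Elsewhere apply \eqref{eq:pathCp}, \eqref{eq:pathSt} and \eqref{eq:pathSafe} with $x=X$. Their right sides are concave and nondecreasing in $(L^\circ,x)$. Since $\E L^\circ\le r_\bbf$, Jensen's inequality gives \eqref{eq:upSt} and Theorem~\ref{thm:safe}. It also gives \eqref{eq:upCp}, because
\[
\Psi\big(\sqrt{n(r_\bbf+C)}\big)\le\Psi(\sqrt{nr_\bbf})+T+Ct\sqrt n\le\Psi(\sqrt{nr_\bbf})+CT .
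\]
The statement about $\hat\sigma^2$ follows in the same way from Step~4. \qed

\section{Proof of Theorem~\ref{thm:rates}}

The functions in \eqref{eq:Phi} are nondecreasing, and $\mathbb M^{\rm proj}\subset\mathbb M^{\rm lin}$. Part (i) therefore follows from Theorems~\ref{thm:lower}--\ref{thm:safe} in setting (L).

For part (ii), use subscripts to distinguish the two versions of \eqref{eq:Psi}, and let $M\ge n$. Always $\varphi_{\rm L}\le\varphi_{\rm P}$. Put $m_0=\lfloor\sqrt n\rfloor$. For $m\le m_0$,
\[
\varphi_{\rm L}(m)\ge m\log(e\sqrt M)\ge\varphi_{\rm P}(m)/4 .
\]
For $m>m_0$, we have $\varphi_{\rm L}(m)\ge\varphi_{\rm P}(m_0)/4\ge c\{\varphi_{\rm P}(m_0)+n/m_0\}$. Hence $T_{\rm L}\asymp T_{\rm P}$, and $\Psi_{\rm L}(v)\asymp\Psi_{\rm P}(v)$ for $v\le n$. The lower bounds for $\mathbb M^{\rm proj}$ thus match the upper bounds for $\mathbb M^{\rm pen}$.

Finally, $\ell=\log(eMn)$ satisfies $\ell\asymp\log M\le n$. Minimizing over $m$ gives $\Psi_{\rm P}(v)\asymp\ell+\sqrt{v\ell}$ and $T_{\rm P}\asymp n^{1/3}\ell^{2/3}$. Substitution into \eqref{eq:Phi} completes the proof. \qed

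\end{document}
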